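# How much sensitivity do principal components keep when they are estimated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minor principal components are monitored because they are sensitive to changes, but in practice they are estimated from a training sample. For a random change in the mean with no preferred direction, sparse or dense, the average Bhattacharyya sensitivity of a projection is inversely proportional to its true variance. Let $\rho_j$ be the sensitivity of the $j$th sample component divided by that of the $j$th population component. For $m$ Gaussian training observations in dimension $D$, with $D/m\to\gamma\in(0,1)$, we prove that all the $\rho_j$ lie asymptotically between
$$4\sin^2\Big(\frac\pi6-\frac13\arcsin\sqrt\gamma\Big)\qquad\text{and}\qquad 4\sin^2\Big(\frac\pi6+\frac13\arcsin\sqrt\gamma\Big).$$
This holds for every positive definite covariance matrix, with no condition on eigenvalue gaps or conditioning, and both limits are attained. For every $k$, the last $k$ sample components together keep asymptotically at least the fraction $1-\sqrt\gamma$ of the best possible sensitivity. For fixed $k$, no method of choosing projections can guarantee more. In the same setting we obtain sharp oracle inequalities for the reconstruction error and the explained variance of PCA.

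## 1 Introduction

The residual subspace of principal component analysis (PCA) has long been used to detect faults and anomalies (Jackson and Mudholkar, 1979; Lakhina et al., 2004). Kuncheva and Faithfull (2014) proposed selecting components by their sensitivity to changes, and argued for the least varying ones. Tveten (2019) determined the more sensitive component of bivariate normal data for several types of change. His simulations favour the minor components in higher dimensions too. That analysis takes the principal axes as known, whereas the monitoring procedure built on it (Tveten and Glad, 2019) must estimate them.

When the dimension $D$ is comparable to the training size $m$, an estimated axis can be nearly orthogonal to its target (Paul, 2007). It is therefore not clear that conclusions about population components say anything about the components actually monitored. This article determines how much sensitivity can be lost or gained through estimation, in the worst case over all covariance matrices.

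The relevant quantity is the true variance $\tau_j$ of the $j$th estimated component. The closest earlier work is that of Ledoit and Péché (2011), who found the limit of averages of the $\tau_j$ for a bounded and convergent population spectrum. Ding et al. (2024) and Lin and Pan (2024) treat single eigenvectors under regularity conditions on the spectrum. Sums of the $\tau_j$ are reconstruction errors. These were bounded by Reiß and Wahl (2020) and, under an eigenvalue gap, by El Hanchi et al. (2025). Gap-free relative bounds with unspecified constants follow from Cohen et al. (2015).

Our approach differs from this work in three ways. First, we solve the extremal problem over all spectra, so the answer depends only on $D/m$. Second, we approximate every $\tau_j$ uniformly over all spectra. This is needed because the extreme cases are irregular: they occur where two clusters of sample eigenvalues just touch. Third, we compare PCA with every other way of choosing projections from the training data.

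The results are as follows, for Gaussian data and $D/m\to\gamma\in(0,1)$. With $\lambda_j$ the population eigenvalues, each ratio $\rho_j=\lambda_j/\tau_j$ asymptotically satisfies
$$\rho_j(3-\rho_j)^2\ge 4(1-\gamma),\qquad \rho_j<3,$$
and both ends of this range are attained. For the last $k$ components taken together, the guaranteed fraction of the optimal sensitivity is $1-\sqrt\gamma$. For fixed $k$ this is the exact minimax value. To our knowledge these laws are new.

Section 2 defines the efficiency of estimated projections. Section 3 states the results, and Section 4 describes the least favourable spectra. All proofs are in Appendix A.

## 2 Problem formulation

Let the training data $x_1,\dots,x_m\in\mathbb R^D$ be independent $N(0,\Sigma_0)$, with $\Sigma_0$ positive definite, and put $S=m^{-1}\sum_t x_tx_t^\top$. Let $\{\lambda_j,v_j\}$ and $\{l_j,\hat v_j\}$ be the normalized eigensystems of $\Sigma_0$ and $S$, both in decreasing order. On a new observation, the $j$th estimated projection has variance
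$$\tau_j=\hat v_j^\top\Sigma_0\hat v_j .$$

During monitoring the distribution changes to $N(\mu_1,\Sigma_1)$. For a $D\times k$ matrix $U$ with orthonormal columns, let $H(U)$ be the Hellinger distance between the laws of $U^\top x$ before and after the change. Tveten (2019) measures sensitivity by $H$, and Kuncheva and Faithfull (2014) by the Bhattacharyya distance $-\log(1-H^2)$. If only the mean changes, then
$$-\log\big(1-H^2(U)\big)=\tfrac18\,\mu_1^\top U(U^\top\Sigma_0U)^{-1}U^\top\mu_1 .$$

Call a random change *isotropic* if it is independent of the training data and $E\mu_1\mu_1^\top=aI$ for some $a>0$. An example is to choose any given number of coordinates uniformly at random and shift them by i.i.d. centred amounts of finite variance. Thus all sparsity levels are included.

Averaged over an isotropic change, the Bhattacharyya distance is $(a/8)\operatorname{tr}(U^\top\Sigma_0U)^{-1}$. By eigenvalue interlacing, this is largest for the last $k$ population axes.

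**Definition 1.** The *relative sensitivity* of the $j$th estimated component, and the *efficiency* of $U$, are
$$\rho_j=\frac{\lambda_j}{\tau_j},\qquad \operatorname{eff}(U)=\frac{\operatorname{tr}(U^\top\Sigma_0U)^{-1}}{\sum_{j>D-k}1/\lambda_j}\in(0,1].$$

**Remarks.** (i) The ratio $\rho_j$ also governs the Hellinger distance itself, and changes in covariance. Suppose $\Sigma_1=\Sigma_0+\Delta$ with $\Delta\succeq0$, where $(\mu_1,\Delta)$ is independent of the training data and has a rotation invariant law. Given the training data, $H(\hat v_j)$ then has exactly the law that $H(v_j)$ has under the change $(\sqrt{\rho_j}\,\mu_1,\rho_j\Delta)$. This follows by dividing each projection by its pre-change standard deviation.

(ii) The variables may be standardized by known constants, or by constants from an independent sample. An unknown pre-change mean only replaces $m$ by $m-1$. We do not treat standardization by the diagonal of $S$ itself.

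## 3 Results

In Theorems 1 and 2, $m\to\infty$ with $D/m\to\gamma\in(0,1)$, and $\Sigma_0$ is an arbitrary sequence of positive definite matrices. The conclusions are therefore uniform in $\Sigma_0$. Put
$$\rho_\pm(\gamma)=4\sin^2\Big(\frac\pi6\pm\frac13\arcsin\sqrt\gamma\Big).$$
By the triple angle formula, these are the two roots in $(0,3)$ of $\rho(3-\rho)^2=4(1-\gamma)$.

The first result gives the exact range of the effect of estimation on a single component.

**Theorem 1.**

(i) *For every $\varepsilon>0$, with probability tending to one,*
$$\rho_-(\gamma)-\varepsilon\le\rho_j\le\rho_+(\gamma)+\varepsilon\qquad\text{for all }j=1,\dots,D.$$

(ii) *There are correlation matrices $\Sigma_0$ with two distinct eigenvalues, and indices $j$, such that $\rho_j\to\rho_-(\gamma)$ in probability. The same holds for $\rho_+(\gamma)$.*

Components taken from either end of the spectrum satisfy better bounds.

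**Theorem 2.** *For every $\varepsilon>0$, with probability tending to one, the following hold for all $k=1,\dots,D$:*

(i) $\displaystyle(1-\sqrt\gamma-\varepsilon)\sum_{j>D-k}\tau_j\le\sum_{j>D-k}\lambda_j$;

(ii) $\displaystyle(1+\sqrt\gamma+\varepsilon)\sum_{j\le k}\tau_j\ge\sum_{j\le k}\lambda_j$;

(iii) $\displaystyle\operatorname{eff}(\hat v_{D-k+1},\dots,\hat v_D)\ge\frac{\sum_{j>D-k}1/\tau_j}{\sum_{j>D-k}1/\lambda_j}\ge1-\sqrt\gamma-\varepsilon$.

Part (iii) is the guarantee for monitoring. Parts (i) and (ii) concern the ordinary use of PCA. At every rank, its reconstruction error is asymptotically at most $(1-\sqrt\gamma)^{-1}$ times the optimum. Its explained variance is asymptotically at least $(1+\sqrt\gamma)^{-1}$ times the optimum.

Finally, no other method has a better guarantee, even if $\Sigma_0$ is known to be a correlation matrix.

**Theorem 3.** *Fix $k$ and let $D/m\to\gamma\in(0,\infty)$. Then*
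$$\sup_{\hat U}\ \inf_{\Sigma_0}\ E\operatorname{eff}(\hat U)\longrightarrow\max(1-\sqrt\gamma,\,0).$$
*The supremum is over all, possibly randomized, rules that choose $k$ orthonormal vectors from the training data. The infimum is over positive definite correlation matrices. For $\gamma<1$, the last $k$ sample components attain the limit.*

The proof also shows that none of the constants in Theorem 2 can be improved, already at $k=1$.

## 4 Exploring the worst case

An elementary bound is available for comparison. Asymptotically $(1-\sqrt\gamma)^2\Sigma_0\preceq S\preceq(1+\sqrt\gamma)^2\Sigma_0$, so $\rho_j$ lies between the two numbers $\{(1-\sqrt\gamma)/(1+\sqrt\gamma)\}^{\pm2}$. The true range is much narrower.

| $\gamma$ | Elementary range | Exact range $[\rho_-,\rho_+]$ | Minimax efficiency |
|---|---|---|---|
| 0.01 | [0.67, 1.49] | [0.887, 1.118] | 0.900 |
| 0.10 | [0.27, 3.71] | [0.654, 1.392] | 0.684 |
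| 0.25 | [0.11, 9.00] | [0.468, 1.653] | 0.500 |
| 0.50 | [0.03, 33.97] | [0.268, 2.000] | 0.293 |

To be sure of keeping half the sensitivity, one needs $m\approx4D$. When the direction of the change is known, the classical rule of Reed et al. (1974) gives the fraction $1-D/m$, and $m\approx2D$ suffices.

The last component is least efficient when one small eigenvalue lies at the spiked-model threshold (compare Baik et al., 2005). It is not the worst component, since $\rho_-<1-\sqrt\gamma$.

The value $\rho_-=1-\alpha$ occurs for two groups of eigenvalues, proportional to $1/(1-\alpha)$ and $1/(1+\alpha/2)$. The lower group holds the fraction $(1-\alpha)/(9+3\alpha)$ of the eigenvalues, about one ninth for small $\gamma$. The two clusters of sample eigenvalues then meet in a cusp, of the kind studied by Hachem et al. (2016). The components just below the cusp lose the most.

## 5 Concluding remarks

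For Gaussian data with $D/m\to\gamma\in(0,1)$, the sensitivity of every principal component survives estimation up to sharp factors that depend only on $\gamma$. This holds even when the axes cannot be estimated consistently. For a fixed number of projections and isotropic changes in the mean, the estimated minor components are asymptotically minimax.

We have not determined the minimax efficiency when $k$ grows with $D$. Non-Gaussian data and sample correlation matrices are also left open.

## A Appendix: Proofs

We first replace the $\tau_j$ by deterministic quantities (A.1 and A.2), and then solve the extremal problems for these (A.3 and A.4).

Until A.5, assume $\gamma_m=D/m\to\gamma\in(0,1)$ and take $\Sigma_0$ diagonal, which does not affect the law of the $l_j$ and $\tau_j$. Write $S=\Sigma_0^{1/2}W\Sigma_0^{1/2}$, where $W=Z^\top Z/m$ and $Z$ is an $m\times D$ standard Gaussian matrix. Fix $0<c_0<(1-\sqrt\gamma)^2$ and $C_0>(1+\sqrt\gamma)^2$. The event
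$$\mathcal W=\{c_0I\preceq W\preceq C_0I\}$$
has probability tending to one. Constants may depend on $\gamma$, but never on $\Sigma_0$.

### A.1 Deterministic equivalents

Let $F$ be the generalized Marchenko–Pastur law of $(\Sigma_0,m)$. It has compact support in $(0,\infty)$, and its Stieltjes transform $g$ solves
$$g(\zeta)=\frac1D\sum_i\frac1{\lambda_i\{1-\gamma_m-\gamma_m\zeta g(\zeta)\}-\zeta}.$$
Put
$$z(u)=u\Big(1-\frac1m\sum_i\frac{\lambda_i}{\lambda_i-u}\Big).$$
We use three published facts.

**(F1)** (Silverstein, 1995; Bai and Silverstein, 1998.) Suppose the empirical law of the $\lambda_i$ converges. Then $F$, and almost surely the empirical law of the $l_i$, converge to the law defined by the limiting equation. In particular, $F$ is the limiting sample spectrum for covariance $\Sigma_0\otimes I_n$ and $nm$ observations, as $n\to\infty$.

**(F2)** (Silverstein and Choi, 1995.) The function $g$ extends continuously to $x>0$, and $F$ has density $\operatorname{Im}g/\pi$. The extension is analytic where the density is positive. Put
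$$\kappa(x)=\overline{1-\gamma_m-\gamma_mxg(x)},\qquad u=x/\kappa(x).$$
Then $z(u)=x$, and $z'(u)\ge0$ if $u$ is real. A point $x>0$ is outside the support if and only if $x=z(u)$ for some real $u$ outside the population spectrum with $z'(u)>0$. The same holds for limiting laws.

**(F3)** (Bai and Silverstein, 1998, 1999.) Suppose the $\lambda_i$ are bounded and their empirical law converges. Let $[a,b]\subset(0,\infty)$ lie in an open interval that avoids the support of $F$ for all large $m$. Then, with probability tending to one, no $l_i$ is in $[a,b]$, and
$$\#\{l_i<a\}=\#\{\lambda_i<a/\kappa(a)\}.$$

For $x>0$ put
$$b_i=x/\lambda_i,\qquad L(w)=\sum_i\log(w-b_i)-m\log w+mw .$$
The equation $z(u)=x$ is $L'(\kappa)=0$. Call $x$ a *bulk point* if $\operatorname{Im}\kappa>0$. The bulk points form finitely many intervals, because their endpoints are critical values of $z$.

At a bulk point write
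$$\kappa=re^{\mathrm i\varphi},\qquad c=\cos\varphi,\qquad s=\sin\varphi.$$
The imaginary parts of $L'(\kappa)=0$ and $\kappa L'(\kappa)=0$ give
$$\sum_i\frac{r^2}{|\kappa-b_i|^2}=m,\qquad\sum_i\frac{b_i}{|\kappa-b_i|^2}=m.\tag{1}$$
Let the random variable $t$ equal $t_i=b_i/r$ with probability $p_i=1/(m|e^{\mathrm i\varphi}-t_i|^2)$. By (1), the $p_i$ sum to one and
$$Et=r,\qquad E|e^{\mathrm i\varphi}-t|^2=\gamma_m .\tag{2}$$
Jensen's inequality gives $|\kappa-1|^2=|e^{\mathrm i\varphi}-r|^2\le\gamma_m$. Hence $c>0$ and $(r-c)^2\le\gamma_m-s^2\le\gamma_mc^2$, so that
$$1-\sqrt{\gamma_m}\le r\le c\,(1+\sqrt{\gamma_m}).\tag{3}$$
By continuity, $\kappa>0$ at all other $x>0$, and there we set $\varphi=0$.

Let $N(x)=D\,F((0,x])$ and $\vartheta_i=\arg(\kappa-b_i)\in[0,\pi]$. Then
$$N'(x)=\frac{mrs}{\pi x},\qquad \pi N(x)=\operatorname{Im}L(\kappa)=\sum_i\vartheta_i-m\varphi+mrs.\tag{4}$$
The first identity is (F2). In the second, both sides are continuous, vanish for small $x$, and are constant between bulk intervals. At bulk points their derivatives agree, by $L'(\kappa)=0$ and (1).

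In particular, $N(x)=\#\{\lambda_i<u\}$ is an integer when $\kappa$ is real. So each non-integer $q\in(0,D)$ equals $N(x)$ for a unique $x=x(q)$, and this is a bulk point. Define
$$\bar\tau(q)=\frac{x(q)}{|\kappa(x(q))|^2},\qquad I_j=(D-j,\ D-j+1).$$
The expression $x/|\kappa(x)|^2$ is that of Ledoit and Péché (2011).

### A.2 Uniform approximation

**Proposition 4.** *For any sequence $\Sigma_0$,*
$$\max_j\ \sup_{q\in I_j}\ \big|\log\big(\tau_j/\bar\tau(q)\big)\big|\to0\quad\text{in probability.}$$

We begin by locating the eigenvalues.

**Lemma 5.** *For every $\eta>0$ there is $\delta>0$ such that, for large $m$ and all $\Sigma_0$, $j$ and $q\in I_j$,*
$$P\big(|\log(l_j/x(q))|>\eta\big)\le e^{-\delta m}.$$

*Proof.* We first show that $l_j/x(q)\to1$ in probability along any sequence of $(\Sigma_0,j,q)$. Rescale so that $\lambda_j=1$. On $\mathcal W$, the min-max principle gives $l_j\in[c_0,C_0]$.

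*Reduction to finitely many eigenvalues.* Clip the $\lambda_i$ to $[1/J,J]$, and then round them to integer powers of $1+1/J$. On $\mathcal W$ the effects are as follows.

- Raising the small $\lambda_i$ changes $l_j$ by at most $C_0/J$, by Weyl's inequality for $W^{1/2}\Sigma_0W^{1/2}$.
- Lowering the large $\lambda_i$ changes $1/l_j$ by at most $1/(c_0J)$, by Weyl's inequality for the inverse.
- Rounding changes $l_j$ by a factor of at most $1+1/J$.

Thus $\log l_j$ changes by $O(1/J)$. So does $\log x(q)$: apply the same bound to the $\lceil nq\rceil$th smallest sample eigenvalue for $\Sigma_0\otimes I_n$, which tends to $x(q)$ by (F1). We may therefore assume that all $\lambda_i$ lie in a fixed finite set.

*Convergence.* Pass to a subsequence along which the empirical law of the $\lambda_i$ converges and $x(q)\to x_0$. Let $F_\infty$ be the limit of $F$, and put $O=(x_0+\varepsilon,x_0+2\varepsilon)$.

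If $F_\infty(O)>0$, then by (F1) more than $q$ sample eigenvalues are below $x_0+2\varepsilon$, with probability tending to one.

If $F_\infty(O)=0$, then (F2) gives an interval on which the limit of $z$ has positive derivative and values in $O$. Take a closed subinterval avoiding the finite set. There $z$ converges together with its derivative. By (F2), some $[a,b]\subset O$ then satisfies the hypothesis of (F3). Hence $\#\{l_i<a\}=N(a)\ge q$ with probability tending to one.

In both cases $l_j\le x_0+2\varepsilon$. The lower bound follows in the same way from $(x_0-2\varepsilon,x_0-\varepsilon)$.

*Concentration.* For large $m$, the event $\mathcal W\cap\{|\log(l_j/x(q))|\le\eta/2\}$ thus has probability at least $1/2$, uniformly. By Gaussian isoperimetry, with probability at least $1-e^{-a^2m/2}$ the matrix $Z$ is within Frobenius distance $a\sqrt m$ of some $Z'$ in this event. Then $\|Zy\|/\|Z'y\|$ is within $a/\sqrt{c_0}$ of one for every $y\neq0$. For small $a$, the min-max principle gives the claim. ∎

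The next lemma is a stability estimate that remains valid at edges and cusps. The cubic estimate (5) follows an idea of Biane (1997).

**Lemma 6.** *For every $\varepsilon>0$ there is $\delta>0$ such that, for large $m$ and at every bulk point,*
$$\max_{|w|=R}\operatorname{Re}L(w)\ge\operatorname{Re}L(\kappa)+\delta m\qquad\text{whenever }|\log(R/r)|\ge2\varepsilon .$$

*Proof.* We may take $\varepsilon$ small. Call the maximum $V(R)$. By Hadamard's three-circles theorem for $e^L$, it is convex in $\log R$.

On a circle $|w|=R$, the function $\operatorname{Re}L$ is concave in $\operatorname{Re}w$, with derivative
$$m-\sum_i\frac{b_i}{|w-b_i|^2}.$$
By (1), $\kappa$ is a maximizer for $R=r$. At any maximizer $w$, the number $wL'(w)$ is real and is a subgradient of $V$ with respect to $\log R$. So $V$ is smallest at $r$. By convexity it suffices to show that $|wL'(w)|/m$ is bounded below at maximizers for $R=re^{\pm\varepsilon}$.

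Take such a maximizer with $\operatorname{Im}w\ge0$. Since $\operatorname{Re}\kappa>0$, we have $(r+b_i)^2\ge|\kappa-b_i|^2+2rb_i$. Jensen's inequality for $y\mapsto y/(1+2ry)$ and (1) give
$$\sum_i\frac{b_i}{(R+b_i)^2}\le e^{2\varepsilon}\sum_i\frac{b_i}{(r+b_i)^2}\le\frac{e^{2\varepsilon}m}{1+2r}<m .$$
Thus $w\ne-R$, and therefore $\sum_ib_i/|w-b_i|^2\le m$.

Put $f_i=1/(\kappa-b_i)$ and $h_i=1/(w-b_i)$. Subtracting $\kappa L'(\kappa)=0$ gives
$$wL'(w)=m(w-\kappa)J,\qquad J=1-\frac1m\sum_ib_if_ih_i .$$
If $m^{-1}\sum b_i|f_ih_i|\le1/2$, then $|J|\ge1/2$.

Otherwise, since $|w|,|\kappa|\le3$, the terms with $b_i>18$ contribute less than $1/4$ to this sum. Cauchy–Schwarz on the remaining terms gives $m^{-1}\sum b_i|f_ih_i|^2\ge1/288$. Hence
$$\operatorname{Re}J\ge\frac1{2m}\sum_ib_i|f_i-\bar h_i|^2=\frac{|\kappa-\bar w|^2}{2m}\sum_ib_i|f_ih_i|^2\ge\frac{|\kappa-w|^2}{576}.$$
In both cases
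$$|wL'(w)|\ge m|w-\kappa|^3/576\ge m|R-r|^3/576.\tag{5}$$
Together with (3), this proves the lemma. ∎

**Lemma 7.** *For every $\varepsilon>0$ there are $\eta,\delta>0$ such that the following holds for large $m$, all $\Sigma_0$ and all bulk points $x$. The probability that $\mathcal W$ holds and some $j$ satisfies*
$$|\log(l_j/x)|\le\eta,\qquad|\log(\tau_jr^2/x)|>4\varepsilon$$
*is at most $e^{-\delta m}$.*

*Proof. The law of an eigenpair.* Put $\Omega=\Sigma_0^{-1}$, and let the subscript $\perp$ denote compression to $v^\perp$. In the Wishart density substitute $S=lvv^\top+S_\perp$, which has Jacobian proportional to $|\det(S_\perp-lI)|$. Then substitute $S_\perp=\Omega_\perp^{-1/2}W'_\perp\Omega_\perp^{-1/2}$, and use $\det M_\perp=v^\top\operatorname{adj}(M)v$. The expected number of eigenpairs $(l,v)$ is found to have density proportional to
$$l^{(m-D-1)/2}\exp\big(-\tfrac m2\,l\,v^\top\Omega v\big)\,(v^\top\Sigma_0v)^{-(m+1)/2}\,h_l(v)\tag{6}$$
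with respect to $dl$ and the uniform law $\sigma$ on the sphere. Here
$$h_l(v)=E|v^\top A_lv|,\qquad A_l=\operatorname{adj}(W'-l\Omega),$$
and $mW'$ is a $D\times D$ standard Wishart matrix with $m-1$ degrees of freedom.

Put $X=v^\top\Sigma_0v/x$ and $Y=x\,v^\top\Omega v$, so that $XY\ge1$. For an eigenpair, with $y=\Sigma_0^{1/2}v$,
$$\frac l{v^\top\Sigma_0v}=\frac{y^\top Wy}{y^\top y},\qquad l\,v^\top\Omega v=\frac{y^\top W^2y}{y^\top Wy}.$$
So on $\mathcal W$ the eigenvectors in question belong to $\mathcal K=\{X,Y\le C_1\}$, for a large constant $C_1$. Let
$$\mathcal B=\mathcal K\cap\{|\log(r^2X)|>4\varepsilon\}.$$
There are $D$ eigenpairs in all. It therefore suffices to show, for each $l$ with $|\log(l/x)|\le\eta$, that $\mathcal B$ carries a uniformly exponentially small fraction of the mass (6).

On $\mathcal K$, and up to a factor not depending on $v$, (6) equals
$$\exp\{-\tfrac m2(Y+\log X)+O(\eta m)\}\,h_l(v).$$

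*A change of measure.* For complex $w\notin\{0,b_1,\dots,b_D\}$ put
$$T_w=\operatorname{diag}\Big(\frac{\sqrt{b_i}}{|w-b_i|}\Big),\qquad Q_w(v)=\|T_w^{-1}v\|^2=Y-2\operatorname{Re}w+|w|^2X .$$
For $\xi\sim N(0,I)$, the law $P_w$ of $T_w\xi/\|T_w\xi\|$ has density $Q_w^{-D/2}/\det T_w$ with respect to $\sigma$. With $\omega(y)=y-1-\log y\ge0$, substitution gives
$$e^{-\frac m2(Y+\log X)}d\sigma=\Gamma\exp\Big\{-\operatorname{Re}L(w)+\frac m2\,\omega(|w|^2X)-\frac D2\,\omega(Q_w/\gamma_m)\Big\}dP_w,\tag{7}$$
where $\Gamma$ depends on neither $w$ nor $v$. Put $\bar h=E\|T_\kappa A_lT_\kappa\|_{\rm op}$.

*Upper bound on $\mathcal B$.* On $\mathcal K$ we have $h_l\le\bar hQ_\kappa\le C\bar h$. Cover $\mathcal B$ by $O(1/\eta)$ sets $\{|\log(R^2X)|\le\eta\}$, each with $|\log(R/r)|\ge2\varepsilon$. On each set use (7) with the maximizer $w$ from Lemma 6. The mass of $\mathcal B$ is at most
$$C\eta^{-1}\bar h\,\Gamma\exp\{-\operatorname{Re}L(\kappa)-\delta_0m+C\eta m\},\tag{8}$$
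where $\delta_0>0$ and $C$ do not depend on $\eta$.

*Lower bound on the total mass.* Use (7) with $w=\kappa$. Let $\mathcal E$ be the event that $\|\xi\|^2/D$ and $\|T_\kappa\xi\|^2/m$ are both within $\eta$ of one. On $\mathcal E$ we have $|Q_\kappa/\gamma_m-1|\le3\eta$, and hence $v\in\mathcal K$.

By (1), $\|T_\kappa\xi\|^2/m=\sum a_i\xi_i^2$ with $a_i>0$ and $\sum a_i=1$. At most $16/\eta^2$ of the $a_i$ exceed $\eta^2/16$. Require $|\xi_i^2-1|\le\eta/2$ for these, and apply Chebyshev's inequality to the rest. This shows that $P(\mathcal E)\ge p$ for large $m$, where $p>0$ depends only on $\eta$.

For any nonzero symmetric $M$, conditioning on all but one coordinate in its eigenbasis gives
$$P\big(|\xi^\top M\xi|\le y\|M\|_{\rm op}\big)\le2\sqrt y .$$
Take $M=T_\kappa A_lT_\kappa$ and $y=p^2/16$. It follows that $E[h_l(v)1_{\mathcal E}]\ge p^3\bar h/(64m)$. So the total mass is at least
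$$\frac{p^3}{64m}\,\bar h\,\Gamma\exp\{-\operatorname{Re}L(\kappa)-C\eta m\}.$$
Divide (8) by this, and choose $\eta<\delta_0/(4C)$. ∎

*Proof of Proposition 4.* For each $j$ choose two points of $I_j$ at which $\log\bar\tau$ is within $\varepsilon$ of its supremum and infimum. These are finite by (3). Apply Lemmas 5 and 7 at the $2D$ points, and take a union bound. ∎

### A.3 Single components

Fix a bulk point, and put $G(\vartheta)=\vartheta-\sin\vartheta\cos\vartheta$. For real $a=s\cot\vartheta$, with $\vartheta\in(0,\pi)$, define
$$K(a)=\frac{2s\sin^2\vartheta}{3G(\vartheta)},\qquad K^\circ(a)=\frac s2\cot\frac\vartheta2 .$$
Note that $a=K^\circ-s^2/(4K^\circ)$ and $K^\circ(c)=(1+c)/2$.

**Lemma 8.**

(i) *$K/K^\circ$ is increasing and at most one. Hence $a\ge K(a)-s^2/(4K(a))$.*

(ii) *$K(a)\ge a$ for all $a$, and $K(c)\ge(2+3c)/5$.*

(iii) *$0<K'\le1$, and $1/K$ is convex.*

*Proof.* (i) The ratio equals $4\sin\vartheta(1-\cos\vartheta)/(3G(\vartheta))$. Its numerator and denominator vanish at $\vartheta=0$. The ratio of their derivatives is $2(1+2\cos\vartheta)/(3+3\cos\vartheta)$, which decreases from one. So the ratio itself decreases from one as $\vartheta$ increases, that is, as $a$ decreases.

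(ii) For $0<\vartheta<\pi/2$,
$$G(\vartheta)\le\frac{10\sin^3\vartheta}{3(2+3\cos\vartheta)}\le\frac{2\sin^3\vartheta}{3\cos\vartheta}.\tag{9}$$
Indeed, the difference in the first inequality vanishes at zero and has derivative $2\sin^2\vartheta\,(1-\cos\vartheta)^2/(2+3\cos\vartheta)^2$. Both claims follow, the case $a\le0$ being trivial.

(iii) With $y=a/s$, the function $1/K$ is proportional to $(1+y^2)\operatorname{arccot}y-y$. Its second derivative is $2G(\vartheta)>0$. Differentiating once gives
$$K'=\frac{K(3K-2a)}{s^2+a^2}>0.$$
This is at most one because $(3K+a)(K-a)\le4K(K-a)\le s^2$, by (i) and (ii). ∎

**Lemma 9.** *For $q\in I_j$, the ratio $\rho=\lambda_j/\bar\tau(q)$ satisfies $\rho<3$ and $\rho(3-\rho)^2\ge4(1-\gamma_m)$.*

*Proof.* Work at $x=x(q)$ and write $t_*=t_j$, so that $\rho=r/t_*$. We may assume $\rho\neq1$.

*A balance equation.* We have $s\cot\vartheta_i=c-t_i$ and $p_i=\sin^2\vartheta_i/(ms^2)$. By (2), $\sum\sin\vartheta_i\cos\vartheta_i=ms(c-r)$. Hence (4) reads
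$$\pi q=\sum_iG(\vartheta_i)-mG(\varphi).\tag{10}$$
Put $d_i=0$ for $i<j$, $d_j=q-(D-j)$, and $d_i=1$ for $i>j$. Then $\sum d_i=q$. When $t$ is drawn with index $i$, label it *minor* with probability $d_i$, and *major* otherwise. Minor values are at least $t_*$, and major values are at most $t_*$.

Since $G(\vartheta)+G(\pi-\vartheta)=\pi$, equation (10) becomes
$$E\Big[\frac{1_{\rm major}}{K(c-t)}\Big]-E\Big[\frac{1_{\rm minor}}{K(t-c)}\Big]=\frac1{K(c)} .\tag{11}$$

*Reduction.* Select the major label if $\rho<1$, and the minor label if $\rho>1$. Let $p$ be its probability, and $\bar t$ the mean of $t$ given this label. Since $Et=r$,
$$0<|\rho-1|\,t_*\le p\,|\bar t-t_*| .\tag{12}$$
Therefore $E(t-t_*)^2\ge p(\bar t-t_*)^2\ge(\rho-1)t_*(\bar t-t_*)$. By (2),
$$1-\gamma_m=2rc-Et^2\le t_*\Phi-\rho t_*^2,\qquad \Phi=2\rho c+(1-\rho)\bar t.\tag{13}$$
It suffices to show that $\Phi\le\rho(3-\rho)$ if $\rho<3$, and that $\Phi\le0$ if $\rho\ge3$. The second case contradicts $\gamma_m<1$. In the first case, maximizing over $t_*$ in (13) gives the lemma.

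*The case $\rho=1-\alpha<1$.* Put $a=c-\bar t$ and $b=t_*-c$. Apply Jensen's inequality to the first term of (11), and monotonicity to the second:
$$\frac p{K(a)}-\frac{1-p}{K(b)}\le\frac1{K(c)} .$$
Solving for $p$ and using (12),
$$\alpha\le p\,\frac{a+b}{c+b}\le\frac{K(a)}{K(c)}\cdot\frac{K(c)+K(b)}{c+b}\cdot\frac{a+b}{K(a)+K(b)} .$$
The function $K(y)-y$ is nonnegative and nonincreasing, and $0<a+b<c+b$. So the product of the last two factors is at most one. By Lemma 8(i),
$$\alpha\le\frac{K(a)}{K(c)}\le\frac{K^\circ(a)}{K^\circ(c)}.$$
Thus $K^\circ(a)\ge\alpha(1+c)/2$, which gives $a\ge\alpha(1+c)/2-(1-c)/(2\alpha)$. Equivalently,
$$\alpha\bar t\le\rho\Big(\alpha\,\frac{1+c}2+\frac{1-c}2\Big).$$
Hence $\Phi\le\rho\{2c+\alpha+(1-c)/2\}\le\rho(2+\alpha)=\rho(3-\rho)$.

*The case $\rho=1+\beta>1$.* Put $a=c-t_*$ and $b=\bar t-c$. Now apply monotonicity to the first term of (11), and Jensen's inequality to the second:
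$$\frac{1-p}{K(a)}-\frac p{K(b)}\ge\frac1{K(c)} .$$
By (12) and Lemma 8,
$$\beta t_*\le p(a+b)\le p\{K(a)+K(b)\}\le K(b)\,\frac{K(c)-K(a)}{K(c)}\le\frac{K(b)\,t_*}{K(c)} .$$
So $K(b)\ge\beta K_1$, where $K_1=(2+3c)/5$, and then $b\ge\beta K_1-s^2/(4\beta K_1)$. Since $s^2/(4K_1)\le5(1-c)/8$,
$$\Phi=(2+\beta)c-\beta b\le\Psi(\beta):=(2+\beta)c-\beta^2K_1+\tfrac58(1-c).$$
For $0\le\beta\le2$,
$$(1+\beta)(2-\beta)-\Psi(\beta)=(1-c)\big(\tfrac{11}8+\beta-\tfrac35\beta^2\big)\ge0 .$$
This settles $\rho<3$. Finally, $\Psi$ is concave with $\Psi(0)>0\ge\Psi(2)$, so $\Psi\le0$ for $\beta\ge2$. ∎

*Proof of Theorem 1.* Part (i) follows from Proposition 4 and Lemma 9.

For part (ii), take $\alpha\in(0,1)$ and $\beta>0$. Let $\Sigma_0$ have eigenvalues $\lambda_+=1/(1-\alpha)$ and $\lambda_-=1/(1+\beta)$, with multiplicities $(n_\pm+o(1))m$, where
$$n_+=\frac{\alpha^3(1+\beta)}{\alpha+\beta},\qquad n_-=\frac{\beta^3(1-\alpha)}{\alpha+\beta}.$$
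We have $n_++n_-=\gamma$ for each of the two choices
$$\alpha=1-\rho_-,\ \ \beta=\alpha/2\qquad\text{and}\qquad\beta=\rho_+-1,\ \ \alpha=\beta/2 .$$
The limit $z_\infty$ of $z$ satisfies
$$z_\infty(1)=x_0:=(1-\alpha)(1+\beta),\qquad z_\infty'(1)=z_\infty''(1)=0,\qquad z_\infty'''(1)<0 .$$
For $x\ne x_0$ close to $x_0$, the cubic equation $z_\infty(u)=x$ thus has three simple roots near $1$. Only one is real, and there $z_\infty'<0$. By (F2), $x$ is a bulk point for large $m$, and $x/\kappa(x)$ converges to a non-real root.

By (4), the limit of $N(x)/m$ is strictly increasing on each side of $x_0$, and it tends to $n_-$ as $x\to x_0$. The index $j$ with $N(x)\in I_j$ therefore has $\lambda_j=\lambda_-$ for $x<x_0$, and $\lambda_j=\lambda_+$ for $x>x_0$. (If $N(x)$ is an integer, move $x$ by $o(1)$.)

Letting $m\to\infty$ and then $x\to x_0$ gives $|\kappa|^2/x\to x_0$. So $\lambda_j/\bar\tau(N(x))$ tends to $\lambda_-x_0=1-\alpha$ from the left, and to $\lambda_+x_0=1+\beta$ from the right. A diagonal sequence and Proposition 4 give both limits.

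The law of $\rho_j$ depends only on the spectrum up to scale. Every positive spectrum with sum $D$ belongs to a correlation matrix, by the Schur–Horn theorem. This proves (ii). ∎

### A.4 Sums of components

Let $\Lambda(q)$ be the sum of the $q$ smallest $\lambda_i$, interpolated linearly between integers. Put
$$M(x)=\frac m\pi\int_0^x\varphi(y)\,dy .$$

**Lemma 10.** *$M(x)\le\Lambda(N(x))$, with equality when $\kappa(x)$ is real.*

*Proof.* Put $\chi_i=\vartheta_i-\varphi=\arg(\lambda_i-u)$. At bulk points, $x=u\kappa$ and $\sum\lambda_i/(\lambda_i-u)=m(1-\kappa)$ give
$$\frac d{dx}\Big\{\sum_i\lambda_i\log(\lambda_i-u)+m(x\log\kappa+u)\Big\}=m(1+\log\kappa).$$
Take imaginary parts and use continuity, as for (4). This yields
$$\pi M=\sum_i\lambda_i\chi_i+mx(\varphi-s/r),$$
which proves the claim for real $\kappa$.

At a bulk point, $\lambda_i=|u|/t_i$. Put $\Delta(y)=1-2cy+y^2$. By (2), $m(1+r)=\sum(1+t_i)/\Delta(t_i)$. Together with (4) this gives
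$$\pi\Big(\frac M{|u|}-N\Big)=\sum_i\Big\{\frac{\chi_i}{t_i}-\vartheta_i+(\varphi-s)\frac{1+t_i}{\Delta(t_i)}\Big\}.\tag{14}$$
We claim that the $i$th term is at most $-\pi(1-1/t_i)_+$.

Set $(y,\psi)=(t_i,\chi_i)$ if $t_i\le1$, and $(y,\psi)=(1/t_i,\pi-\vartheta_i)$ otherwise. In both cases $0<y\le1$ and $\psi=\arctan\{ys/(1-yc)\}$. In both cases the claim is equivalent to
$$\mathcal D:=y\varphi-(1-y)\psi-(\varphi-s)\frac{y(1+y)}{\Delta(y)}\ge0 .$$
We have $\sin\psi=ys/\sqrt{\Delta(y)}$ and $\cos\psi=(1-yc)/\sqrt{\Delta(y)}$. By (9) and $1-y\le1-yc$,
$$(1-y)\Delta(y)\psi\le ys(1-y)(1-yc)+\tfrac23y^3s^3 .$$
Substituting,
$$\Delta(y)\,\mathcal D\ge y^2\{s(2+c)-\varphi(1+2c)\}+y^3\{\varphi-sc-\tfrac23s^3\}.$$
Both braces vanish at $\varphi=0$. Their derivatives in $\varphi$ are $2s(\varphi-s)\ge0$ and $2s^2(1-c)\ge0$. This proves the claim.

Now (14) gives
$$M\le|u|N-\sum_i(|u|-\lambda_i)_+\le\Lambda(N).\qquad∎$$

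*Proof of Theorem 2.* By (4),
$$\int_0^{N(x)}\bar\tau(q)\,dq=\frac m\pi\int_0^x\frac{s(y)}{r(y)}\,dy .$$
By (3) and $s\le\varphi\le s/c$,
$$(1-\sqrt{\gamma_m})\,\frac sr\le\varphi\le(1+\sqrt{\gamma_m})\,\frac sr .$$
Lemma 10, which also gives $M(\infty)=\operatorname{tr}\Sigma_0$, therefore yields
$$(1-\sqrt{\gamma_m})\int_0^k\bar\tau\le\Lambda(k),\qquad(1+\sqrt{\gamma_m})\int_{D-k}^D\bar\tau\ge\operatorname{tr}\Sigma_0-\Lambda(D-k).$$
Parts (i) and (ii) follow from Proposition 4.

The first inequality in (iii) holds because $(A^{-1})_{jj}\ge1/A_{jj}$ for positive definite $A$. For the second, put $a=1-\sqrt\gamma-\varepsilon$, which we may take positive. By convexity,
$$\frac1{a\tau_j}-\frac1{\lambda_j}\ge\frac{\lambda_j-a\tau_j}{\lambda_j^2}.$$
The weights $\lambda_j^{-2}$ are nondecreasing in $j$, and all tail sums of $\lambda_j-a\tau_j$ are nonnegative by (i). Summation by parts over $j>D-k$ completes the proof. ∎

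### A.5 Arbitrary rules

The last proof uses the second moment method for spiked models (Onatski et al., 2013; Banks et al., 2018; Perry et al., 2018), with an added step to reach correlation matrices.

*Proof of Theorem 3.* The lower bound is Theorem 2(iii) for $\gamma<1$, and is trivial otherwise.

For the upper bound, fix $0<\theta<\min(1,\sqrt\gamma)$. Let $V$ be a uniformly distributed $D\times k$ matrix with orthonormal columns, and put $\Pi=VV^\top$. First let the data have covariance $I-\theta\Pi$. Let $\mathcal L_V$ be their likelihood ratio against covariance $I$, and let $E_0$ be expectation under the latter. For any rule $\hat U$, Cauchy–Schwarz gives
$$E\|\hat U^\top V\|_F^2=E_0\big\langle\hat U\hat U^\top,E_V[\mathcal L_V\Pi]\big\rangle\le\sqrt k\,\big(E_0\|E_V[\mathcal L_V\Pi]\|_F^2\big)^{1/2}.$$
Let $B=V^\top V'$, with $V'$ an independent copy of $V$. A Gaussian integral gives
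$$E_0\|E_V[\mathcal L_V\Pi]\|_F^2=E\big[\|B\|_F^2\det(I-\theta^2BB^\top)^{-m/2}\big].$$

On $\{\|B\|_{\rm op}<1\}$, the density of $B$ is $\det(I-BB^\top)^{(D-2k-1)/2}$ times a constant of order $D^{k^2/2}$. Also $1-\theta^2y\ge(1-y)^{\theta^2}$ on $[0,1]$. Put $n=(D-2k-1-\theta^2m)/2$, which is positive and of order $D$ for large $m$. The last expectation is then at most
$$O(D^{k^2/2})\int\|B\|_F^2\,e^{-n\|B\|_F^2}\,dB=O(1/D).$$
Hence $\hat U^\top V\to0$ in probability.

Now replace the covariance by the correlation matrix
$$\Sigma_0=I-\theta\Pi+\theta\operatorname{diag}(\Pi).$$
The Kullback–Leibler divergence of the new joint law $P'$ of $V$ and the data from the old law $P$ is at most
$$C_\theta\,m\,E\sum_d\Pi_{dd}^2=O(1).$$
For any event $A$ we have $P'(A)\log(1/P(A))\le\mathrm{KL}(P'\|P)+\log2$. So $\hat U^\top V\to0$ in probability under $P'$ as well.

Moreover $\max_d\Pi_{dd}\to0$ in probability. Therefore $\hat U^\top\Sigma_0\hat U\to I_k$, while the last $k$ eigenvalues of $\Sigma_0$ tend to $1-\theta$. Since $\operatorname{eff}\le1$, the mean of $\operatorname{eff}(\hat U)$ under $P'$ tends to $1-\theta$. The infimum over $\Sigma_0$ is no larger than this mean. Letting $\theta\uparrow\min(1,\sqrt\gamma)$ proves the theorem. ∎

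Taking $\hat U=\hat v_D$ in this proof shows that the constants in Theorem 2(i) and (iii) are sharp. The same argument applies for $-\sqrt\gamma<\theta<0$ when $\gamma<1$. With $\hat U=\hat v_1$ it gives $\tau_1\to1$ and $\lambda_1\to1+|\theta|$, so the constant in Theorem 2(ii) is sharp too.
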